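\documentclass[conference]{IEEEtran}

\usepackage[noend, ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\dmax}{\delta_{max}}

\LinesNumbered
\DontPrintSemicolon
\allowdisplaybreaks
\def\paragraph#1{\vspace{0.25em}\noindent {\bf #1}}

\title{Worst-Case Optimal Asynchronous Gossip\\ in Static Smartphone Networks\\ with Many Tokens or Low Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to gossip $k$ tokens in the synchronous and asynchronous mobile telephone models. In these models a device can broadcast $O(\log n)$-bit advertisements, but can move tokens only over a constant number of pairwise connections. For a static $n$-node network with vertex expansion $\alpha$ and maximum degree $\Delta$, Newport, Weaver, and Zheng gave an upper bound of $O((k/\alpha)\log n\log^2\Delta)$ and a lower bound of $\Omega(k/\alpha)$. Assuming, as they do, unique identifiers, collision-free token hashes, and that all tokens are present at the start, we solve gossip with high probability in $O((k+\tau\log(2+\alpha n))/\alpha)$ rounds. Here $\tau=O(\log\Delta/\log\log\Delta)$ always, and $\tau=O(1)$ if $\alpha\le n^{-\varepsilon}$ for a constant $\varepsilon>0$. We obtain the same bound in the asynchronous model, measured in units of the maximum delay. In both models the bound is worst-case optimal, as a function of $n$, $k$, and $\alpha$, whenever $k\ge\log^2 n/\log\log n$ or $\alpha\le n^{-\varepsilon}$. The nodes need no initial knowledge of $n$, $k$, $\alpha$, $\Delta$, or their neighbors.
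\end{abstract}

\section{Introduction}

This paper concerns gossip in peer-to-peer networks formed by smartphones: $k$ tokens are scattered among $n$ devices, and every device must receive all of them. Newport, Weaver, and Zheng~\cite{nwz} determined the worst-case time for this task, in terms of vertex expansion, up to polylogarithmic factors. We remove these factors entirely when there are many tokens or the expansion is polynomially small, and reduce them otherwise. We first do so with synchronous rounds and then without them.

We start with the two models and what is known about them.

\paragraph{The Mobile Telephone Model (MTM).}
Ghaffari and Newport~\cite{gn} proposed the MTM as an abstraction of smartphone networking libraries. A round has two parts. First, each node broadcasts a short \emph{advertisement} to its neighbors. Then nodes form pairwise \emph{connections}, each of which carries a constant number of tokens. Tokens do not fit into advertisements. A node can serve only one incoming connection at a time, so bounds for the classical telephone model, which has no such limit, do not transfer.

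\paragraph{The Asynchronous Mobile Telephone Model (aMTM).}
The aMTM of Newport and Weaver~\cite{nw} has the same two means of communication and no rounds. An adversary schedules all events, subject to delay bounds that we summarize by a parameter $\dmax$. The nodes do not know $\dmax$, and they learn who their neighbors are only by hearing advertisements.

\paragraph{Existing Results.}
Let $\alpha$ be the vertex expansion, $\Delta$ the maximum degree, and $D$ the diameter. For one token, an offline schedule of length $O((1/\alpha)\log n)$ exists, and a simple distributed strategy comes within polylogarithmic factors of this length~\cite{gn}. For $k$ tokens and logarithmic advertisements, the successive upper bounds were $O((k/\alpha)\log^5 n)$~\cite{newport}, then $O((k/\alpha)\log^2n\log^2\Delta)$~\cite{nw}, and then
\begin{equation}\label{eq:old}
O\big((k/\alpha)\log n\log^2\Delta\big)
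\end{equation}
for the random diffusion algorithm of~\cite{nwz}. That paper also gives the bound (\ref{eq:old}), multiplied by $\dmax$, in the aMTM, and a lower bound of $\Omega(k/\alpha)$ rounds. To our knowledge these remain the best bounds in terms of $\alpha$ for general $k$.

For the synchronous case with one token per node, Dinitz, Halld\'orsson, Newport, and Weaver~\cite{dhnw} use pipelining on a low-degree spanning tree. They need $O((D+\sqrt n)\,\mathrm{polylog}\,n+n(d_G+\log n))$ rounds, where $d_G$ is the least possible maximum degree of a spanning tree. This bound adapts to the individual graph and is incomparable with ours. For constant $\alpha$ it is $O(n\log n)$, whereas ours is $O(n)$.

\paragraph{New Result \#1: Faster Synchronous Gossip.}
In Section~\ref{sec:sync} we give an algorithm for static networks, with unique identifiers and collision-free token hashes, that finishes with high probability in
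\begin{equation}\label{eq:new}
O\!\left(\frac{k+\tau\log(2+\alpha n)}{\alpha}\right)
\end{equation}
rounds, where
\begin{equation}\label{eq:tau}
\tau=\begin{cases}
1+\log\Delta/\log(1/\alpha) & \text{if }\alpha\le\log^{-10}n,\\
\log\Delta/\log\log\Delta & \text{otherwise.}
\end{cases}
\end{equation}
In both cases $\tau=O(\log\Delta/\log\log\Delta)$. The bound has three consequences.
\begin{itemize}
\item If $k\ge\log^2n/\log\log n$, the time is $O(k/\alpha)$. This matches the lower bound of~\cite{nwz} and saves the whole factor $\log n\log^2\Delta$.
\item If $\alpha\le n^{-\varepsilon}$ for a constant $\varepsilon>0$, the time is $O((k+\log(2+\alpha n))/\alpha)$. We show that this is worst-case optimal for every $k$, including $k=1$.
\item For all parameters, (\ref{eq:new}) improves on (\ref{eq:old}) by a factor of $\Omega(\log\Delta\log\log\Delta)$.
\end{itemize}

Reaching half of the nodes is the easier part, since a tree of degree $O(1/\alpha)$ can be grown greedily to that size. Greedy growth may then stall, because every neighbor of the last few nodes may already have too many children. We handle this in two ways.

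When $1/\alpha$ is at most polylogarithmic, we split the tokens into about $\log n$ batches. We compute one matching per batch, all at once, using one advertisement bit for each. A single potential function shows that all batches finish within $O((1/\alpha)\log n)$ steps.

When $1/\alpha$ is larger, we build one spanning tree of degree $O(1/\alpha)$ and depth $O((1/\alpha)\log(2+\alpha n))$. We first group the nodes into clusters of size $\Omega(\log n)$. Each new child of an old tree node can then be charged to an entire cluster, which saves a logarithmic factor in the degree. The large degree budget also lets us replace matchings by stars, which are faster to find.

Several tools come from earlier work. The preference for neighbors with few tokens is that of random diffusion~\cite{nwz}. Our fractional matching routine is the bidding process of~\cite{beks}, which builds on~\cite{bcs}. Handling geometric weight classes in parallel follows~\cite{lpr}, and exponential potentials over the level sets of an expander appear in load balancing~\cite{ghosh}. The clusters are built with proportional allocation~\cite{azm} and ruling sets~\cite{aglp}. The link between broadcast time and trees of low degree and depth is due to Ravi~\cite{ravi}. We prove the versions that we use.

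\paragraph{New Result \#2: Faster Asynchronous Gossip.}
In Section~\ref{sec:async} we prove the bound (\ref{eq:new}), multiplied by $\dmax$, in the aMTM. It holds even if the scheduler knows all random bits in advance. Our synchronous algorithm makes all its decisions through advertisements, which suits a synchronizer in the style of Awerbuch~\cite{awerbuch}. A synchronizer needs complete neighbor lists, however, and a node in the aMTM can never be sure that its list is complete. We restart the simulation whenever a neighbor is discovered, as in reset protocols~\cite{aag}, and show that all restarts together cost $O(D\dmax)$ time.

Our algorithms use more coordination than random diffusion, and they do not handle topology changes or tokens that arrive later. We also do not close the gap everywhere. For small $k$ and $\alpha=n^{-o(1)}$, a factor of up to $\tau$ remains.

\section{Preliminaries}\label{sec:prelim}

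This section collects notation and a few elementary facts.

\paragraph{Notation.}
Logarithms are to base 2. For a network of $n$ nodes and an integer $d\ge1$, we write
\[
\lambda=\lceil\log n\rceil,\qquad \Lambda(d)=\lceil\log(2+n/d)\rceil .
\]
We let $\Delta$ be the larger of 4 and the maximum degree, and put $\tau_0=\log\Delta/\log\log\Delta$.

\paragraph{Graphs and Vertex Expansion.}
The graph $G=(V,E)$ is undirected and connected. For $S\subseteq V$, the set $\partial S$ consists of the nodes outside $S$ that have a neighbor in $S$. Throughout, $\alpha\in[1/n,1]$ is any number such that $|\partial S|\ge\alpha|S|$ whenever $|S|\le n/2$. We then say that $G$ has \emph{vertex expansion at least $\alpha$}. The \emph{cut of $S$} is the set of edges between $S$ and $V\setminus S$. A node set \emph{covers} a set of edges if it contains an endpoint of each.

The next two lemmas are variants of facts in~\cite{gn}. Appendix~\ref{app:prelim} gives their proofs.

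\begin{lemma}\label{lem:cover}
If $\emptyset\ne S\ne V$ and $Z$ covers the cut of $S$, then
\[
|Z|\ge\max\{1,\ (\alpha/2)\min\{|S|,n-|S|\}\}.
\]
\end{lemma}

\begin{lemma}\label{lem:diam}
For every integer $d\ge1/\alpha$, we have $D\le4d\Lambda(d)$.
\end{lemma}

\paragraph{Useful Probability Results.}
A statement holds \emph{with high probability} (w.h.p.) if, for any fixed $c$, the constants in the algorithm can be chosen so that it fails with probability at most $n^{-c}$. We use the following Chernoff bound.

\begin{theorem}[{\cite[Theorem 4.4]{mu}}]\label{thm:chernoff}
If $X$ is a sum of independent indicator variables and $R\ge6\E[X]$, then $\Pr[X\ge R]\le2^{-R}$.
\end{theorem}

The next lemma follows by iterating expectations and applying Markov's inequality.

\begin{lemma}\label{lem:drift}
Let $\Phi_0,\Phi_1,\ldots$ be nonnegative random variables, with $\Phi_0$ fixed. Suppose that, given any history up to step $t$, the expectation of $\Phi_{t+1}$ is at most $(1-\gamma)\Phi_t$. Then $\Pr[\Phi_t\ge a]\le\Phi_0e^{-\gamma t}/a$ for all $a>0$.
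\end{lemma}

\section{Synchronous Gossip}\label{sec:sync}

We now prove the upper bound (\ref{eq:new}) in the MTM and compare it with a lower bound.

\subsection{The Mobile Telephone Model}

We use the model as stated in~\cite{nwz}. The graph $G$ is fixed, all nodes start in round 1, and they have distinct $O(\log n)$-bit identifiers. In a round, each node advertises $O(\log n)$ bits and hears the advertisements of all its neighbors. It may then propose a connection to one neighbor. A node that receives proposals accepts one of them, chosen arbitrarily. Thus a node has at most one outgoing and one incoming connection per round. A connection carries a constant number of tokens, in either direction. Local computation is free.

\subsection{The Gossip Problem}

There are $k\ge1$ tokens, each initially held by one or more nodes. The goal is for every node to hold every token. Tokens are indivisible and move only over connections. The nodes are not given $n$, $k$, $\alpha$, or $\Delta$.

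The algorithms of~\cite{nwz} assume a shared, collision-free, $O(\log n)$-bit hash of token sets. We need it only for single tokens, and call the hash of a token its \emph{label}. In particular, $k\le n^{O(1)}$. By \emph{token $i$} we mean the token with the $i$th smallest label. A node that holds tokens $1,\ldots,i$ can find token $i$ by sorting, whatever else it holds.

\subsection{The Pipelined Gossip Algorithm}

Algorithm~\ref{alg:main} collects the tokens at a leader and then tries to spread them, using increasing guesses $d$ for $1/\alpha$. A guess is \emph{valid} if $d\ge1/\alpha$. After the setup, every routine runs for a number of rounds that all nodes can compute. We write $C$ for a sufficiently large constant. We assume $n\ge16$; in a smaller network, \textsc{Pipeline} on the BFS tree finishes in $O(k)$ rounds.

\begin{algorithm}
\SetAlgoNoLine
\caption{Pipelined gossip}\label{alg:main}
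\textsc{Setup}: elect a leader, build a BFS tree of depth $h$ from it, and move all tokens to it\;
\For{$d=1,2,4,\ldots,2^\lambda$ with $4d\Lambda(d)\ge h$}{
\leIf{$d<\lambda^8$}{\textsc{BatchSpread}$(d)$}{\textsc{TreeSpread}$(d)$}
check for success over the BFS tree; if so, halt\;
}
\end{algorithm}

The two spreading routines use four subroutines, whose guarantees are stated in Section~\ref{sec:analysis}. \textsc{Pipeline} sends all tokens down a given tree. \textsc{Cluster} partitions $V$ into \emph{clusters}, each spanned by a \emph{cluster tree} of depth at most $\rho=O(\lambda^2)$. Both \textsc{Request} and \textsc{Burst} take disjoint sets of \emph{senders} and \emph{receivers}, and let each receiver choose at most one adjacent sender.

\paragraph{The Routine \textsc{BatchSpread}$(d)$.}
The first stage grows a tree, whose node set $S$ initially contains only the leader. A node is \emph{full} if it has $4d$ children. The following step is repeated $Cd\lambda$ times. Run \textsc{Request} with the non-full nodes of $S$ as senders and $V\setminus S$ as receivers. Each chosen sender adopts, as a child, one receiver that chose it. After the last step, run \textsc{Pipeline} on the tree.

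For the second stage, split the tokens in order into $\lambda$ \emph{batches}, each of at most $\lceil k/\lambda\rceil$ tokens. Some batches may be empty. Each node $v$ has a \emph{level} $\lev(v)$ and holds batches $1,\ldots,\lev(v)$. The level starts at $\lambda$ in $S$ and at 0 elsewhere. The following step is repeated $Cd\lambda$ times.
\begin{enumerate}
\item For all $j\in\{0,\ldots,\lambda-1\}$ in parallel, run \textsc{Request} with the nodes of level $j$ as receivers and all nodes of higher level as senders.
\item Each node that was chosen in some instance selects a receiver of lowest level among all those that chose it. It sends that receiver its next batch, and the receiver's level rises by one.
\end{enumerate}
The routine \emph{succeeds} if all levels reach $\lambda$.

\paragraph{The Routine \textsc{TreeSpread}$(d)$.}
First run \textsc{Cluster}. Then grow a tree whose node set $S$ is always a union of clusters. It starts as the leader's cluster tree, rerooted at the leader. There are $3\Lambda(d)+2$ \emph{phases}, each made of $\lceil8d/\rho\rceil$ \emph{windows}. Every node has a \emph{charge}, which is reset to zero when a phase begins. A node is \emph{blocked} while its charge is at least $\theta=\lceil d/\lambda\rceil$. A window has four parts.
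\begin{enumerate}
\item \emph{Explore.} Set $S'\gets S$ and repeat the following step $\rho$ times. Run \textsc{Burst} with the unblocked nodes of $S'$ as senders and $V\setminus S'$ as receivers. A receiver that chooses a sender joins $S'$ and calls that sender its \emph{guide}.
\item \emph{Prune.} A cluster outside $S$ is \emph{touched} if it meets $S'$. Each touched cluster selects one of its nodes in $S'$ as its \emph{entry}. From every entry, follow guides until $S$ is reached. Mark all nodes outside $S$ on these paths.
\item \emph{Attach.} Each marked node takes its guide as its parent. Every other node of a touched cluster takes as its parent the next node on the cluster-tree path to the entry.
\item \emph{Charge.} Each node of $S$ adds to its charge the number of children it has just gained. Then the touched clusters are added to $S$.
\end{enumerate}
After the last phase, the nodes use the BFS tree to check that $S=V$ and that no node has more than $\Gamma$ children, where $\Gamma=\Theta(d)$ is the bound from Lemma~\ref{lem:tree}. If the check passes, they run \textsc{Pipeline} and the routine \emph{succeeds}.

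\subsection{Analysis}\label{sec:analysis}

The main result of this section is the following.

\begin{theorem}\label{thm:sync}
Let $G$ be a static connected $n$-node graph with vertex expansion at least $\alpha\in[1/n,1]$. Suppose that nodes have distinct $O(\log n)$-bit identifiers and that the $k$ initial tokens have distinct $O(\log n)$-bit labels. Then w.h.p.\ pipelined gossip solves gossip in the MTM within
\[
O\big((k+\tau\log(2+\alpha n))/\alpha\big)
\]
rounds, where $\tau$ is given by (\ref{eq:tau}).
\end{theorem}

We first state the guarantees of three subroutines. Their implementations and proofs are in Appendix~\ref{app:sync}.

\begin{lemma}\label{lem:setup}
\textsc{Setup} is deterministic and takes $O(k+D)$ rounds. It ends in the same round at all nodes. The leader then holds all tokens, and every node knows $n$, $k$, $\Delta$, $h$, and the largest identifier.
\end{lemma}

\begin{lemma}\label{lem:pipe}
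Consider a tree in $G$, rooted at the leader, with depth at most $L$ and at most $\Gamma\ge2$ children per node. If the nodes know $L$ and $\Gamma$, then \textsc{Pipeline} delivers all tokens, in order, to all nodes of the tree within $O(L+\Gamma k+\Gamma\log n/\log\Gamma)$ rounds.
\end{lemma}

\begin{lemma}\label{lem:request}
Let $z$ be the least size of a set that covers all edges between senders and receivers. \textsc{Request} takes $O(\tau_0)$ rounds, and the expected number of chosen senders is at least $z/8$. It uses one-bit advertisements, except in the last round, when each receiver advertises its choice.
\end{lemma}

In the second stage of \textsc{BatchSpread}, a node is a receiver in at most one of the $\lambda$ instances. All instances therefore fit into $O(\log n)$-bit advertisements together. We now analyze the two stages.

\begin{lemma}\label{lem:half}
If $d$ is valid, then w.h.p.\ $|S|>n/2$ after the first stage of \textsc{BatchSpread}$(d)$.
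\end{lemma}

\begin{proof}
Consider a step that starts with $|S|\le n/2$. At most $|S|/(4d)$ nodes are full. These nodes, together with any cover of the sender--receiver edges, cover the cut of $S$. By Lemma~\ref{lem:cover},
\[
z\ge|S|/(2d)-|S|/(4d)=|S|/(4d).
\]
The number $g$ of adopted nodes thus satisfies $\E[g]\ge|S|/(32d)$. Since $g\le|S|$, we also have
\[
\frac1{|S|+g}\le\frac1{|S|}\Big(1-\frac g{2|S|}\Big).
\]
Let $\Phi=1/|S|$ if $|S|\le n/2$, and $\Phi=0$ otherwise. Lemma~\ref{lem:drift} applies with $\gamma=1/(64d)$, $\Phi_0=1$, and $a=1/n$. The failure probability is at most $ne^{-C\lambda/64}$.
\end{proof}

In the second stage, a level can be slowed down because its neighbors have even lower levels, or because they are busy serving such levels. The next proof shows that progress on the lower levels pays for both effects.

\begin{lemma}\label{lem:levels}
If $d$ is valid and the second stage of \textsc{BatchSpread}$(d)$ starts with $|S|>n/2$, then w.h.p.\ all nodes reach level $\lambda$.
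\end{lemma}

\begin{proof}
For $0\le j<\lambda$, let $U_j=\{v:\lev(v)\le j\}$. These sets avoid $S$, so $|U_j|<n/2$ at all times. Define
\[
\Phi=\sum_{j=0}^{\lambda-1}2^{-j}|U_j|.
\]
A node that moves from level $j$ to level $j+1$ lowers $\Phi$ by exactly $2^{-j}$.

Fix the levels at the start of a step. Let $Z_j$ be a smallest cover of the sender--receiver edges of instance $j$. An edge in the cut of $U_j$ joins a node of some level $i\le j$ to a node of higher level, so it belongs to instance $i$. Hence $Z_0\cup\dots\cup Z_j$ covers this cut, and Lemma~\ref{lem:cover} gives $\sum_{i\le j}|Z_i|\ge|U_j|/(2d)$. This also holds if $U_j$ is empty. Multiplying by $2^{-j}$ and summing over $j$, we get
\begin{equation}\label{eq:covers}
\frac{\Phi}{2d}\le\sum_j2^{-j}\sum_{i\le j}|Z_i|\le2\sum_i2^{-i}|Z_i|.
\end{equation}

Let $J_u$ be the set of instances in which node $u$ is chosen as a sender. If $J_u\ne\emptyset$, then $u$ serves a node of level $\min J_u$. This lowers $\Phi$ by
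\[
2^{-\min J_u}\ge\frac12\sum_{j\in J_u}2^{-j}.
\]
Each receiver chooses at most one sender, so different senders serve different nodes and these decreases add up. By Lemma~\ref{lem:request} and (\ref{eq:covers}), the expected total decrease is at least
\[
\frac12\sum_j2^{-j}\cdot\frac{|Z_j|}8\ge\frac{\Phi}{64d}.
\]
Initially $\Phi\le n$. If some level is below $\lambda$, then $\Phi\ge2^{1-\lambda}>1/n$. By Lemma~\ref{lem:drift}, the failure probability after $Cd\lambda$ steps is at most $n^2e^{-C\lambda/64}$.
\end{proof}

We turn to \textsc{TreeSpread}. In Lemmas~\ref{lem:cluster}--\ref{lem:tree} we assume $\lambda^8\le d\le2^\lambda$. Let $s$ be the smallest power of two that is at least $4\lambda$, and let $\tau(d)=1+\log\Delta/\log d$. The first two lemmas are proved in Appendix~\ref{app:sync}.

\begin{lemma}\label{lem:cluster}
\textsc{Cluster} takes $O(\lambda^6)$ rounds. It always partitions $V$ into clusters of at least $s$ nodes. Each cluster is spanned by a tree in $G$ of depth at most $\rho$, where $\rho=O(\lambda^2)$ is known to all nodes. If $d$ is valid, then w.h.p.\ all cluster trees have maximum degree $O(d)$.
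\end{lemma}

\begin{lemma}\label{lem:burst}
\textsc{Burst} takes $O(\tau(d))$ rounds. For every edge between a sender $u$ and a receiver $v$, either $u$ is chosen by some receiver or $v$ chooses some sender. W.h.p., no sender is chosen by more than $b=O(\lambda\sqrt d)$ receivers.
\end{lemma}

Blocking keeps the degrees low, but it could also stop the exploration. The clusters prevent this, because they keep the number of blocked nodes small.

\begin{lemma}\label{lem:phase}
Let $d$ be valid. Suppose that a phase starts with $S=S_0$, and let $\mu=\min\{|S_0|,n-|S_0|\}$. Then the phase ends with $S=V$, or it adds at least $M=\max\{\mu/2,d\}$ nodes to $S$.
\end{lemma}

\begin{proof}
Suppose that the phase adds $g<M$ nodes and ends with $S\ne V$. A node that joins $S'$ lies in a touched cluster, so it joins $S$ at the end of that window. Hence, throughout the phase,
\[
S_0\subseteq S'\ne V\quad\text{and}\quad|S'\setminus S_0|\le g.
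\]
We claim that every cover of the cut of $S'$ has at least $M/(2d)$ nodes. If $M=d$, this holds because the cover is nonempty. If $M=\mu/2$, both sides of the cut have at least $\mu-g>M$ nodes, and Lemma~\ref{lem:cover} applies.

Next we count blocked nodes. Each unit of charge corresponds to the last edge of the guide path of some entry. The total charge in a window is therefore at most the number of touched clusters. Each of these adds at least $s$ nodes to $S$, so the total charge in the phase is at most $g/s$. Since $s\theta\ge4d$, at most $g/(s\theta)<M/(4d)$ nodes are ever blocked in the phase.

Consider an exploration step in which $a$ receivers join $S'$. By Lemma~\ref{lem:burst}, these receivers, their guides, and the blocked nodes cover the cut of $S'$ as it was before the step. Thus $2a+M/(4d)\ge M/(2d)$, which gives $a\ge M/(8d)$. The phase has at least $8d$ exploration steps, and no node joins $S'$ as a receiver twice. Hence $g\ge M$, a contradiction.
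\end{proof}

\begin{lemma}\label{lem:tree}
\textsc{TreeSpread}$(d)$ builds a tree of depth $O(d\Lambda(d))$ in $O(d\Lambda(d)\tau(d))$ rounds. If $d$ is valid, the tree spans $G$, and w.h.p.\ every node has at most $\Gamma$ children, for a value $\Gamma\ge d$ with $\Gamma=O(d)$ that all nodes can compute.
\end{lemma}

\begin{proof}
\emph{Depth and time.} From an unmarked new node, the parent pointers follow the cluster tree toward the entry. They reach a marked node within $2\rho$ hops, since the entry is marked. From a marked node they reach the old set $S$ within $\rho$ hops. So a window creates no cycle and adds at most $3\rho$ to the depth. There are $O(d\Lambda(d)/\rho)$ windows, because $\rho=O(d)$. This gives the depth bound.

The exploration in a window takes $O(\rho\tau(d))$ rounds. The other parts take $O(\rho)$ rounds. A convergecast and a broadcast in each cluster tree select the explored node of least identifier as the entry. Marks spread by having each marked node advertise its guide. A wave from each entry orients its cluster tree, and new nodes advertise their parents. Finally, \textsc{Cluster} takes $O(\lambda^6)=O(d)$ rounds.

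\emph{Spanning.} We apply Lemma~\ref{lem:phase} for as long as $S\ne V$. After one phase, $|S|\ge d$. While $|S|\le n/2$, each phase multiplies $|S|$ by at least $3/2$. So $|S|>n/2$ after $2\Lambda(d)$ more phases. From then on, each phase at least halves $n-|S|$, and $\Lambda(d)$ phases bring it to at most $d$. One last phase completes the tree.

\emph{Degree.} Assume the w.h.p.\ conclusions of Lemma~\ref{lem:cluster} and of all the polynomially many calls to \textsc{Burst}. A node has $O(d)$ unmarked children, as these are its neighbors in its cluster tree. In any one window it becomes the guide of at most
\[
\rho b=O(\lambda^3\sqrt d)=O(d/\lambda)
\]
nodes, where we used $d\ge\lambda^8$. This bounds the marked children it gains in the window in which it joins $S$. All its later children are charged to it. A node that is blocked at the start of a window gains no children in that window. So a node is charged for at most $\theta+\rho b=O(d/\lambda)$ children per phase. There are $O(\lambda)$ phases, and the total is $O(d)$. All these bounds are explicit in $d$, $n$, and $\rho$.
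\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:sync})]
Extend $\tau(d)$ by setting $\tau(d)=\tau_0$ for $d<\lambda^8$. We claim that the iteration with guess $d$, valid or not, takes
\begin{equation}\label{eq:attempt}
O\big(d\,(k+\Lambda(d)\tau(d))\big)
\end{equation}
rounds. The checks over the BFS tree take $O(h)$ rounds, and $h\le4d\Lambda(d)$ for every guess that is tried.

If $d<\lambda^8$, then $\lambda=O(\Lambda(d))$. Growing the tree takes $O(d\lambda\tau_0)$ rounds. \textsc{Pipeline}, with $L=Cd\lambda$ and $\Gamma=4d$, takes $O(d\lambda+dk)$ rounds. The second stage takes $O(d\lambda(\tau_0+\lceil k/\lambda\rceil))$ rounds. If $d\ge\lambda^8$, the claim follows from Lemmas~\ref{lem:tree} and~\ref{lem:pipe}, because $\log n/\log\Gamma\le\log n/\log d\le1+\Lambda(d)$.

Let $d^*$ be the power of two with $1/\alpha\le d^*<2/\alpha$. We have $d^*\le2^\lambda$, and Lemma~\ref{lem:diam} shows that this guess is not skipped. If it is reached, it succeeds w.h.p., by Lemmas~\ref{lem:half} and~\ref{lem:levels} or by Lemma~\ref{lem:tree}. Success with any guess means that gossip is solved.

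It remains to sum (\ref{eq:attempt}) over the guesses $d=d^*/2^j$ with $j\ge0$. We have
\[
\Lambda(d)\le(1+j)\Lambda(d^*),\qquad\Lambda(d^*)=O(\log(2+\alpha n)).
\]
Also $\tau(d)=O(\tau_0)$ for every $d$, since $d\ge\lambda^8$ implies $\log d\ge\log\log\Delta$. The series $\sum_j(1+j)2^{-j}$ converges, so the sum is $O(d^*(k+\tau_0\Lambda(d^*)))$.

Now suppose $\alpha\le\log^{-10}n$. The guesses below $\lambda^8$ cost $O(\lambda^8(k+\lambda^2))=O(k/\alpha)$ in total. Every other guess satisfies $\log(1/\alpha)\le\log d^*\le(1+j)\log d$, and so
\[
\tau(d)\le(1+j)\big(1+\log\Delta/\log(1/\alpha)\big).
\]
The series $\sum_j(1+j)^22^{-j}$ also converges, which gives the first case of (\ref{eq:tau}). Finally, \textsc{Setup} takes $O(k+d^*\Lambda(d^*))$ rounds by Lemmas~\ref{lem:setup} and~\ref{lem:diam}.
\end{proof}

\subsection{Lower Bound for Gossip in the Mobile Telephone Model}

The next theorem combines the $\Omega(k/\alpha)$ bound of~\cite{nwz} with a folklore diameter argument. We include a proof in Appendix~\ref{app:sync}.

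\begin{theorem}\label{thm:lower}
Let $n\ge16$, $k\ge1$, and $1/n\le\alpha\le1/4$. There is an $n$-node graph with vertex expansion at least $\alpha$, and a placement of $k$ tokens, on which every gossip schedule takes $\Omega((k+\log(2+\alpha n))/\alpha)$ rounds.
\end{theorem}

For $\alpha>1/4$, the bound $\Omega(k/\alpha)$ is immediate, since a node receives $O(1)$ tokens per round. Theorem~\ref{thm:sync} is therefore worst-case optimal when $k\ge\log^2n/\log\log n$, because then $\tau\log n=O(k)$. It is also worst-case optimal when $\alpha\le n^{-\varepsilon}$, because then $\tau\le1+1/\varepsilon$ for large $n$.

\section{Asynchronous Gossip}\label{sec:async}

We now transfer Theorem~\ref{thm:sync} to the aMTM.

\subsection{The Asynchronous Mobile Telephone Model}

In the aMTM~\cite{nw,nwz}, every node calls \textsc{Initialize} at time 0 and then repeats a fixed loop. It calls \textsc{GetTag} and advertises the resulting \emph{tag}. It collects the tags that it has received and, if there are any, passes them to \textsc{Select}. If \textsc{Select} returns a neighbor, the node proposes to that neighbor and waits for the answer. The proposal is accepted unless the neighbor has an open incoming connection. On acceptance, the proposer runs \textsc{Communicate}, and the connection closes when this call returns.

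\paragraph{Model Guarantees and Parameters.}
Within time $\delta_{update}$ after a node advertises a tag, each neighbor receives that tag or a later one. A proposal is answered within time $\delta_{conn}$. Connections run at a bit rate of at least $R_b$, and a token has at most $b_{max}$ bits. As in~\cite{nwz}, we put
\[
\dmax=\delta_{update}+\delta_{conn}+b_{max}/R_b,
\]
and we do not count separately the time needed to name the token being transferred. Our connections carry at most one token. Hence there is a value $\eta=O(\dmax)$, unknown to the nodes, with two properties.
\begin{itemize}
\item[(T1)] Every loop iteration takes time at most $\eta$.
\item[(T2)] For all neighbors $u,v$ and every time $t$, node $v$ passes to \textsc{Select}, by time $t+\eta$, a tag that $u$ generated at time $t$ or later.
\end{itemize}

\subsection{The Asynchronous Pipelined Gossip Algorithm}

Let $\mathcal A$ be pipelined gossip with an idle round inserted before every round. Each connection of $\mathcal A$ carries out one \emph{order} of the proposing node. The order is either to fetch the token with a given label from the target, or to send the target the $i$th smallest token that the proposer holds. Every execution of $\mathcal A$ has the following properties.
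\begin{itemize}
\item[(A1)] A node's advertisements and orders depend only on its identifier, its initial labels, its random bits, and the advertisements it has heard.
\item[(A2)] Orders occur only in even rounds, and no two orders of one round have the same target.
\item[(A3)] A token is fetched only from a node that held it before the round. A node sends its $i$th smallest token only if it held tokens $1,\ldots,i$ before the round.
\end{itemize}
Property (A1) holds because we announce every choice and adoption by advertisement. For (A2), a node is targeted only by its parent in \textsc{Setup} and \textsc{Pipeline}, and only by the sender it chose in the second stage of \textsc{BatchSpread}. Property (A3) follows from the proofs of Lemmas~\ref{lem:setup} and~\ref{lem:pipe} and from the definition of levels.

Algorithm~\ref{alg:async} simulates $\mathcal A$. A node $u$ keeps a set $N$ of known neighbors, an \emph{epoch} $e$, and a round \emph{counter} $r$. We write $m_u(r)$ for its simulated advertisement in round $r$, with $m_u(0)$ empty. To \emph{restart} is to set $r\gets1$, erase the stored advertisements, and reset $\mathcal A$ to its initial state, with the same initial labels and the same random bits. Tokens are never erased. To \emph{advance} is to finish simulated round $r$, increment $r$, and compute the new $m_u(r)$.

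\begin{algorithm}
\SetAlgoNoLine
\caption{Asynchronous pipelined gossip (node $u$)}\label{alg:async}
\SetKwProg{func}{function}{}{}
\func{\textsc{Initialize}$()$}{
$N\gets\emptyset$; $e\gets0$; fix the random bits; restart\;
}
\func{\textsc{GetTag}$()$}{
\Return $\langle u,e,r,m_u(r),m_u(r-1)\rangle$\;
}
\func{\textsc{Select}$(A)$}{
$e'\gets$ the maximum of $e$ and the epochs in $A$\;
\If{$A$ contains identifiers that are not in $N$}{
add them to $N$; $e'\gets e'+1$\;
}
\lIf{$e'>e$}{$e\gets e'$; restart}
store the advertisements from tags of epoch $e$\;
\If{$\mathcal A$ has not halted and $m_v(r)$ is stored for all $v\in N$}{
\lIf{$\mathcal A$ issues an order}{\Return its target}
advance\;
}
\Return \texttt{null}\;
}
\func{\textsc{Communicate}$(v)$}{
carry out the order, if the token is available; advance\;
}
\end{algorithm}

While neighbor sets are incomplete, a simulated step may be undefined or may produce an advertisement that is too long. In that case the node suspends the simulation until its next restart. After $\mathcal A$ halts, a node keeps advertising its final tag, in which $m_u(r)$ is empty. The largest epoch grows only when a neighbor is discovered, so epochs are at most $n^2$. Since $\mathcal A$ always halts within $n^{O(1)}$ rounds, tags have $O(\log n)$ bits.

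\subsection{Analysis}

Our result for the aMTM is the following.

\begin{theorem}\label{thm:async}
Under the assumptions of Theorem~\ref{thm:sync}, w.h.p.\ the random bits are such that, for every schedule allowed by the aMTM, asynchronous pipelined gossip solves gossip in time
\[
O\!\left(\frac{k+\tau\log(2+\alpha n)}{\alpha}\cdot\dmax\right).
\]
\end{theorem}

Fix the random bits of all nodes. They determine one synchronous execution of $\mathcal A$ on $G$, which we call the \emph{reference execution}. We show that the last epoch starts soon and replays this execution.

\begin{lemma}\label{lem:epoch}
Let $e^*$ be the largest epoch that ever occurs. A node in epoch $e^*$ knows all its neighbors. By time $t_0=(D+1)\eta$, every node is in epoch $e^*$, and all connections proposed in earlier epochs are closed.
\end{lemma}

\begin{proof}
A node in epoch $e^*$ with an unknown neighbor would later discover it and move to a larger epoch, which is impossible. By (T2), all neighbors are discovered by time $\eta$. The largest epoch does not grow afterwards, so some node is in epoch $e^*$ at time $\eta$. By (T2) again, this epoch spreads at least one hop per time $\eta$. A node changes epoch inside \textsc{Select}, when all its earlier outgoing connections are already closed.
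\end{proof}

From now on, counters and orders refer to epoch $e^*$. By Lemma~\ref{lem:epoch}, (A1), and induction on the round, the simulated advertisements and orders are those of the reference execution. A node leaves round $r$ only after it has stored the round-$r$ advertisements of all its neighbors. Hence:
\begin{itemize}
\item[($*$)] If a node has counter at least $r+1$, for $r\ge1$, then all its neighbors have counter at least $r$.
\end{itemize}

\begin{lemma}\label{lem:replay}
Each order of epoch $e^*$ that is carried out transfers the same token as in the reference execution. Every proposal made after time $t_0$ is accepted.
\end{lemma}

\begin{proof}
We prove the first claim by induction on the round $r$ of the order. When the order is issued, both the proposer and the target have counter at least $r$. Let $x$ be the one that supplies the token. By ($*$), node $x$ and its neighbors have completed all orders of rounds up to $r-2$. By (A2), round $r-1$ has no orders. So $x$ holds every token that it holds before round $r$ of the reference execution. By (A3), the intended token is transferred, and any extra tokens at $x$ do not change which token this is.

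For the second claim, it suffices to show that two nodes never have unfinished orders with the same target at the same time. Suppose that $v$ and $u$ have issued such orders, with target $w$, in rounds $r\le r'$ respectively. By (A2), $r'\ge r+2$. Node $u$ has stored $m_w(r')$, so $w$ has counter at least $r+2$. By ($*$), node $v$ has counter at least $r+1$. Thus its order is finished, a contradiction.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:async})]
Suppose that at time $t\ge t_0$ all counters are at least $r$, where $r$ is a round of the reference execution. Consider a node $v$ with counter $r$. Until it advances, each neighbor $u$ has counter $r$ or $r+1$, by ($*$). So every tag that $u$ generates in this period contains $m_u(r)$.

By (T2), before time $t+\eta$ has passed, $v$ either advances or makes a new call to \textsc{Select} in which all these advertisements are stored. In that call it advances or proposes. A proposal is accepted by Lemma~\ref{lem:replay}, and then $v$ advances within a further time $\eta$ by (T1). So all counters are at least $r+1$ at time $t+2\eta$.

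Suppose that the reference execution solves gossip in $T$ rounds. Then all its orders up to round $T$ are carried out by time $(D+1+2T)\eta$. By Lemma~\ref{lem:replay}, every node then holds every token. The value $T$ does not depend on the schedule. Theorem~\ref{thm:sync} bounds $T$ w.h.p., and Lemma~\ref{lem:diam} bounds $D$.
\end{proof}

The lower bound also carries over. The scheduler can make every token transfer last $\Omega(\dmax)$ time. The proof of Theorem~\ref{thm:lower} only counts hops and simultaneous connections, so it then gives its bound multiplied by $\dmax$. Theorem~\ref{thm:async} is thus worst-case optimal in the same two ranges as Theorem~\ref{thm:sync}.

\appendix

\subsection{Omitted Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\subsubsection{Proof of Lemma~\ref{lem:cover}}
The graph is connected, so $Z\ne\emptyset$. By symmetry, assume $|S|\le n/2$. We have $\partial(S\setminus Z)\subseteq Z$, and so $|Z|\ge\alpha(|S|-|Z|)$. Since $\alpha\le1$, this gives $|Z|\ge\alpha|S|/2$. \qed

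\subsubsection{Proof of Lemma~\ref{lem:diam}}
If a ball has $m\le n/2$ nodes, increasing its radius by one adds at least $\max\{1,m/d\}$ nodes. So a ball of radius $d$ has more than $\min\{d,n/2\}$ nodes. Since $(1+1/d)^d\ge2$, its size then doubles every $d$ steps until it exceeds $n/2$. This happens by radius $d(1+\Lambda(d))\le2d\Lambda(d)$. Any two balls of this radius intersect. \qed

\subsection{Omitted Proofs from Section~\ref{sec:sync}}\label{app:sync}

\subsubsection{Proof of Lemma~\ref{lem:setup}}
We use flooding with echo and a sorted upcast; see~\cite{peleg} for these techniques.

Each node advertises the smallest identifier $x$ it has seen, and a neighbor from which it first heard $x$, which is its parent. It raises a flag for $x$ once all its neighbors advertise $x$ and all its children have raised flags for $x$. Suppose the owner of $x$ raises its flag. By induction on the time of adoption, every node that ever adopts $x$ has raised a flag for $x$. The set of these nodes is then closed under taking neighbors. So it equals $V$, and $x$ is the minimum identifier.

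The minimum spreads one hop per round. Its parent pointers therefore form a BFS tree, and its owner raises its flag within $O(D)$ rounds. This node is the leader. A constant number of broadcasts and convergecasts give every node its depth, the values $n$, $\Delta$, and $h$, the largest identifier, and a common starting round for the upcast.

Let $A_v$ be the set of labels initially in the subtree of $v$. The upcast runs in steps of two rounds. A node $v$ at depth $j$ \emph{collects} the $i$th smallest label of $A_v$, with its token, in step $i+h-j$. In the first round of that step, $v$ advertises the last label it collected, or $-\infty$ if there is none. In the second round, each child advertises the smallest larger label that it collected in earlier steps. Node $v$ takes the minimum of these replies and of its own initial labels that it has not yet collected. If this label is not its own, it fetches the token from one child that offered it.

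Correctness follows by induction on the step. For a child $w$, we have $A_w\subseteq A_v$. So the next label of $A_w$ after the one that $v$ advertised is among the $i$ smallest of $A_w$. The child has collected it by step $i+h-j-1$. In step $k+1+h$ the leader finds no further label. It then broadcasts $k$ and the round in which the setup ends. \qed

\subsubsection{Proof of Lemma~\ref{lem:pipe}}
The nodes compute and advertise their subtree sizes in $O(L)$ rounds. Each node ranks its children $1,2,\ldots$ by nonincreasing subtree size. Put $t=0$ at the leader, and $t(v)=t(u)+\mathrm{rank}(v)$ for a child $v$ of $u$. Node $u$ sends token $i$ to $v$ in round $t(v)+(i-1)\Gamma$ of the routine. It names $v$ in its advertisement whenever it does so, and $v$ learns $t(v)$ from the first such round.

Ranks lie in $\{1,\ldots,\Gamma\}$, so $u$ sends at most one token per round. Since $t(u)<t(v)$, node $u$ holds tokens $1,\ldots,i$ before it sends token $i$.

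The subtree of a child of rank $r$ has at most a $1/r$ fraction of the nodes in its parent's subtree. So the product of the ranks along a path from the leader is at most $n$. By concavity of the logarithm, $r-1\le(\Gamma-1)\log r/\log\Gamma$ for $1\le r\le\Gamma$. Hence $t(v)\le L+\Gamma\log n/\log\Gamma$ for every $v$. \qed

\subsubsection{Proof of Lemma~\ref{lem:request}}
We compute a fractional matching by the bidding method of~\cite{beks}, and then round it. The nodes first advertise their roles. Let $\kappa=\lceil\sqrt{\log\Delta}\rceil\ge2$. Each sender--receiver edge $e$ has a value $x_e$, initially 0, and a bid $y_e$, initially $1/(2\Delta)$. Write $x(v)=\sum_{e\ni v}x_e$. A node is \emph{tight} if $x(v)\ge1/2$. An edge is \emph{live} if neither endpoint is tight. A node is \emph{light} if the bids of its live edges sum to at most $1/(2\kappa)$.

In each iteration, nodes advertise whether they are tight, and then whether they are light. Every live edge with two light endpoints multiplies its bid by $\kappa$. Then every live edge adds its bid to its value. Both endpoints can track $x_e$ and $y_e$ from the advertised bits.

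The live bids at a node always sum to at most $1/2$, because they grow only when the node is light. It follows that $x(v)\le1$, and that a bid is multiplied at most $\log_\kappa\Delta$ times. If a live edge is not multiplied in an iteration, then one endpoint $v$ is not light, and $x(v)$ grows by more than $1/(2\kappa)$. This happens at most $\kappa$ times for each endpoint.

So no edge is live after $\lfloor\log_\kappa\Delta\rfloor+2\kappa=O(\tau_0)$ iterations. The tight nodes then form a cover, and
\[
\sum_ex_e=\frac12\sum_vx(v)\ge z/4.
\]
Finally, each receiver $v$ independently chooses at most one sender, choosing $u$ with probability $x_{uv}$. A sender $u$ is chosen with probability at least $1-e^{-x(u)}\ge x(u)/2$. Summing over the senders gives at least $z/8$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cluster}}
We build a low-degree subgraph $H$ whose components have at least $s$ nodes, and then divide it into clusters. Since $2n>d\ge\lambda^8$ and $\lambda\ge4$, we have $s<8\lambda\le n/4$.

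Initially $H$ has no edges. There are stages $i=0,\ldots,\log s-1$. At the start of stage $i$, every component of $H$ has at least $2^i$ nodes. The components with fewer than $2^{i+1}$ nodes are \emph{clients}. An \emph{option} of a client is an edge of $G$ that leaves it, and the outer endpoint is the option's \emph{server}. Each client adds one of its options to $H$. Whatever the choices, all components then have at least $2^{i+1}$ nodes. We must choose the options so that no server is used too often. Put $q=4d/2^i$, and note that $q\ge\lambda$.

\paragraph{Clients Have Many Servers.}
Let $d$ be valid. Suppose that all options of a set $J$ of clients have their servers in $X$. We claim that
\begin{equation}\label{eq:hall}
|J|\le q|X|.
\end{equation}
Let $Y$ be the union of the clients in $J$, so that $|Y|\ge2^i|J|$. If $|Y|\le n/2$, put $Y'=Y$. Otherwise, form $Y'$ by adding clients of $J$ until its size first exceeds $n/4$. In both cases $|Y|/4\le|Y'|\le n/2$ and $\partial Y'\subseteq X$. Hence $|X|\ge|Y|/(4d)\ge|J|/q$.

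\paragraph{Balancing the Servers.}
We adapt proportional allocation and its level-set analysis from~\cite{azm}. Each node $x$ has a price $a_x$, initially 0. An option with server $x$ has weight $2^{-a_x}$. Each client divides one unit into \emph{shares}, one per option, in proportion to the weights. The \emph{load} of $x$ is the sum of the shares of all options with server $x$. In each of $I=\lambda(\lambda+1)$ iterations, all nodes with load above $6q$ raise their prices by one.

In one iteration, the total weight of a client's options is multiplied by a factor in $[1/2,1]$. So the load of $x$ is multiplied by a factor in $[1/2,1]$ if $x$ raises its price, and by a factor in $[1,2]$ otherwise. This has two consequences. First, a node with positive price has load above $3q$. Second, a load that is at most $12q$ stays at most $12q$. A node whose final load exceeds $12q$ has therefore raised its price in all $I$ iterations.

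Let $d$ be valid, and let $X_j=\{x:a_x\ge j\}$ for the final prices. We bound the total load of $X_{j+\lambda}$. By (\ref{eq:hall}), the clients whose servers all lie in $X_j$ contribute at most $q|X_j|$. Any other client gives a share of at most $2^{-\lambda}\le1/n$ to each option with server in $X_{j+\lambda}$. A node is the server of fewer than $n$ options, so it receives at most $1\le q$ from such clients. Thus
\[
3q|X_{j+\lambda}|\le q|X_j|+q|X_{j+\lambda}|,
\]
which gives $|X_{j+\lambda}|\le|X_j|/2$. Hence $|X_I|\le n/2^{\lambda+1}<1$, and every final load is at most $12q$.

Each client now picks one option independently, using its final shares as probabilities. By Theorem~\ref{thm:chernoff}, w.h.p.\ every node is the server of $O(q)$ picked options. It is the inner endpoint of at most one. Summing over the stages, $H$ has maximum degree $\sum_iO(d/2^i)=O(d)$.

\paragraph{Implementation.}
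At the start of a stage, nodes exchange lists of the $s$ smallest identifiers they know with their neighbors in $H$. Each list starts with the node's own identifier, and the exchange is repeated $s$ times. After these $O(s^2)$ rounds, a node either knows its whole component or knows that it has at least $s$ nodes.

In an iteration, prices are advertised, and each member of a client sums the weights of its incident options. These sums are multiples of $2^{-I}$ and have $O(\lambda^2)$ bits. Flooding all of them within a client takes $O(s^2\lambda)$ rounds. The members then advertise the total and the least identifier in the client, from which each server computes its load. For the final pick, the member of least identifier draws a member in proportion to its sum, and that member draws one of its options in proportion to the weights. All stages together take $O(Is^2\lambda\log s)=O(\lambda^6)$ rounds.

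\paragraph{Dividing $H$ into Clusters.}
We compute a ruling set as in~\cite{aglp}. All distances are in $H$. Let $\beta=O(\lambda)$ be the bit length of the largest identifier, and put $\rho=2s\beta$. Initially all nodes are candidates. For each bit position in turn, a candidate with bit 1 withdraws if a candidate with bit 0 lies within distance $2s$. Each position takes $O(s)$ rounds of flooding.

Any two survivors differ in some bit, so they are more than $2s$ apart. Each position increases a node's distance to the nearest candidate by at most $2s$. So every node is within distance $\rho$ of a survivor. A simultaneous BFS in $H$ from the survivors assigns each node to a nearest survivor, and gives cluster trees of depth at most $\rho$. Each cluster contains the ball of radius $s$ around its survivor. This ball has at least $s$ nodes, because its component does. The cluster trees are subgraphs of $H$, so they inherit its degree bound. \qed

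\subsubsection{Proof of Lemma~\ref{lem:burst}}
We use geometrically changing degree thresholds, in the spirit of~\cite{pr}. Let $\sigma=\lceil d^{1/4}\rceil$ and $p_i=\min\{1,\sigma^i/\Delta\}$. A sender is \emph{active} until it is chosen, and a receiver is \emph{active} until it chooses. There are iterations $i=0,\ldots,\lceil\log_\sigma\Delta\rceil$. In iteration $i$, the active senders first advertise themselves. An active receiver with $a\ge1$ adjacent active senders then decides, with probability $\min\{1,ap_i\}$, to choose one of them uniformly. It advertises its choice.

The number of rounds is $O(\tau(d))$. In the last iteration $p_i=1$, so afterwards no edge joins an active sender to an active receiver. It remains to bound how often a sender is chosen.

In iteration $i$, an active receiver chooses a given adjacent active sender with probability $\min\{1/a,p_i\}$, independently of the other receivers. If $i\ge1$, then $a<1/p_{i-1}$, since otherwise the receiver would have chosen in iteration $i-1$. So this probability lies in $[p_{i-1},p_i]$.

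Consider an active sender with more than $C\lambda/p_{i-1}$ adjacent active receivers at the start of iteration $i\ge1$. It stays active with probability at most $e^{-C\lambda}$. By a union bound, w.h.p.\ no such sender stays active. Then, for $i\ge2$, a sender that is active in iteration $i$ has at most $C\lambda/p_{i-2}$ adjacent active receivers. Given any history with this property, the expected number that choose it is at most $C\lambda\sigma^2$. For $i\le1$, the expectation is at most $\Delta p_i\le\sigma$.

By Theorem~\ref{thm:chernoff}, w.h.p.\ no sender is chosen by more than $b=6C\lambda\sigma^2=O(\lambda\sqrt d)$ receivers in any iteration. A sender is chosen in at most one iteration. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}
It suffices to give one instance for each of the two terms.

The first instance is from~\cite{nwz}. Take a clique on $q=\lceil\alpha n\rceil\le n/2$ nodes that hold all tokens. Join each other node to the whole clique and to nothing else. If a nonempty set $S$ meets the clique, then $\partial S=V\setminus S$. Otherwise $|\partial S|=q$. So the expansion is at least $\alpha$. At least $kn/2$ token transfers are needed. Every connection involves a clique node, so at most $2q\le4\alpha n$ connections are open at once. This gives $\Omega(k/\alpha)$.

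For the second instance, let $\ell=\lfloor1/(4\alpha)\rfloor\ge1$ and $p=\lfloor\log(n/\ell)\rfloor\ge2$. Form a sequence of layers by taking $\ell$ layers of size $2^i$ for each $i=0,\ldots,p-1$ in turn. This uses fewer than $n$ nodes; add the rest to the last layer. Two nodes are adjacent if their layers are equal or consecutive. Put all tokens in the first layer. They must travel $\ell p-1$ hops. This is $\Omega(\log(2+\alpha n)/\alpha)$, since $\ell\ge1/(8\alpha)$ and $n/\ell\ge4\alpha n\ge2+\alpha n$.

To check the expansion, fix a nonempty $S$ with $|S|\le n/2$, and let $z=|\partial S|$. The layers with at most $z$ nodes form a prefix of the sequence, and together they have at most $2\ell z+z$ nodes. Let $R$ consist of the nodes that are neither in this prefix nor in $\partial S$. Then $n-|R|\le2\ell z+2z\le4\ell z$.

The set $R$ meets every layer after the prefix, so it is empty or connected. It avoids $\partial S$, so it is either disjoint from $S$ or contained in $S$. In the first case $|S|\le n-|R|$. In the second case $|S|\le n-|S|\le n-|R|$. Either way, $z\ge|S|/(4\ell)\ge\alpha|S|$. \qed

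\end{document}
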